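# Limits of the Newton Diagram Method in Bayesian Generalization Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton diagram of the Kullback divergence gives an upper bound on the leading coefficient of the Bayes generalization error, and a change of coordinates can improve this bound. We ask how good the bound becomes when the true parameter and the coordinates are both chosen optimally. For three-layer tanh networks, we determine the optimal bound exactly in three cases: there is one output, there are at least three times as many inputs as outputs, or the width exceeds an explicit threshold. In all other cases we determine it up to a constant independent of the width. The optimal bound grows linearly with the width, whereas the true coefficient grows sublinearly. Thus no change of coordinates makes the method correct for wide networks. With one input, one output and the zero target, it is correct exactly up to four hidden units. For mixtures of binomial distributions, in contrast, it is correct with any number of redundant components. The lower bounds are obtained from Saito's minimal exponent.

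**Keywords:** Bayes generalization error, Newton diagram, Three-layer neural networks, Minimal exponent

## 1 Introduction

The Bayes generalization error of an unidentifiable model is asymptotically $\lambda/n$, where $n$ is the sample size. The learning coefficient $\lambda$ depends on the singularities of the Kullback divergence (Watanabe, 2001a). The Newton diagram yields $\lambda$ when the divergence is non-degenerate, and an upper bound otherwise (Varchenko, 1976; Lin, 2017). Yamazaki, Aoyagi and Watanabe (2010) proposed removing degeneracy by changing the coordinates, and in this way they solved the binomial mixture with one redundant component. They left open which models such a method can treat.

Their algorithm uses substitutions of one particular form, so when it stops, a better substitution might still exist. We therefore ask: *what is the best value that the Newton diagram of a learning machine can give, over all true parameters and all analytic coordinates?*

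With two parameters, the best value is $\lambda$ itself (Varchenko, 1976; Phong et al., 1999), and it can be computed (Sergeant-Perthuis et al., 2026). In three variables there are specially constructed germs for which no coordinates give the correct value (Varchenko, 1976; Collins et al., 2013). For tanh networks, $\lambda$ is known for one input and one output (Aoyagi & Watanabe, 2005), and upper bounds are known in general (Watanabe, 2001b, 2026; Aoyagi, 2013; Kurumadani, 2026). These results do not say whether a Newton diagram can reach those values. That requires a lower bound valid in every coordinate system, and to our knowledge none beyond $\lambda$ itself has been available for networks.

We prove such a bound. Consider a tanh network with $M$ inputs, $N$ outputs, $K_0$ true hidden units and $r$ redundant ones. If $M\ge 3N$ or $r\ge 4M^2N$, the best value of the Newton diagram is exactly

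$$\bar\lambda=\frac{K_0(M+N)}{2}+\frac12\min\Big\{Nr,\ \frac{M(r+2N)}{3}\Big\}. \tag{1}$$

Both terms in the minimum occur among the known upper bounds on $\lambda$. The new assertion is that no coordinates improve on them, although $\lambda$ is only $O(r^{M/(M+1)})$.

Section 2 defines the quantity to be computed, and Section 3 introduces the tool for bounding it from below. Section 4 treats networks and mixtures, and Section 5 discusses the results. The appendices contain the quoted facts and the proof of the main inequality.

## 2 Bayes Estimation and the Newton Diagram

### 2.1 The Learning Coefficient

Let $q(x)$ be the true distribution, and let $p(x|w)$ be a learning machine with parameter $w$ in a compact set $W\subset R^d$. The prior is smooth and positive on $W$. The zeros of the Kullback divergence

$$H(w)=\int q(x)\log\frac{q(x)}{p(x|w)}\,dx$$

are called true parameters, and $H$ is assumed analytic near them. The learning coefficient $\lambda$ and its order $m$ are characterized by

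$$\mathrm{Vol}\{w\in W: H(w)\le\varepsilon\}\asymp\varepsilon^{\lambda}|\log\varepsilon|^{m-1}\qquad(\varepsilon\to0), \tag{2}$$

where $\asymp$ means equality up to bounded positive factors (Watanabe, 2009). Replacing $W$ by a small neighborhood of a true parameter defines the local coefficient there.

### 2.2 The Best Bound from the Diagram

A *weighted chart* consists of a true parameter $w^0$, analytic coordinates $y=(y_1,\dots,y_d)$ centered at $w^0$, and positive weights $u=(u_1,\dots,u_d)$. For a germ $g=\sum_\gamma c_\gamma y^\gamma$ with real or complex coefficients, put

$$v(g)=\min\{\langle u,\gamma\rangle: c_\gamma\ne0\},\qquad |u|=u_1+\dots+u_d .$$

The hyperplane $\langle u,\gamma\rangle=v(H)$ supports the Newton diagram of $H$. The ratios $|u|/v(H)$ are the candidates for $\lambda$ that the method reads from the fan.

**Definition 1 (Newton coefficient)** *The Newton coefficient is*

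$$\lambda_{\rm New}=\inf\frac{|u|}{v(H)}, \tag{3}$$

*where the infimum is over all weighted charts centered in the interior of $W$.*

For a fixed $w^0$, the infimum is the reciprocal of Varchenko's height. Jiang (2022) studies the analogous invariant of ideals. Since $v(H)$ depends on only finitely many Taylor coefficients of the coordinates, smooth or formal coordinates give the same number. In upper bounds we may use zero weights, as limits of positive ones.

The box $|y_i|\le\delta^{u_i}$ has volume of order $\delta^{|u|}$, and $H=O(\delta^{v(H)})$ on it. Hence

$$\lambda\le\lambda_{\rm New}. \tag{4}$$

If $H$ is non-degenerate in the coordinates $y$, the infimum over $u$ equals the local coefficient at $w^0$ (Varchenko, 1976; Lin, 2017).

**Example 1** *Consider the network $\sum_{j=1}^K a_j\tanh(b_jx)$ with the zero target. At the origin, the original coordinates give the bound $K/2$. At a point with $a_1\neq0$ and $b=0$, we may replace $b_1$ by $\sum_j a_jb_j$. Give this coordinate weight $1$, the other $b_j$ weight $1/3$, and the remaining coordinates weight $0$. The bound improves to $(K+2)/6$. Theorem 1 will show that no further improvement is possible.*

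## 3 Minimal Exponent and Lower Bounds

The minimal exponent $\tilde\alpha(F)$ is an invariant of a singular point of a complex hypersurface $F=0$. It does not depend on the coordinates, it is bounded above by every Newton diagram of $F$, and it is additive for sums in disjoint variables. Additivity suits a network, which is a sum of units. Appendix A states the properties (E1)–(E4) that we use.

The following lemma combines several functions by means of auxiliary variables. This device is the one used to define minimal exponents of complete intersections (Chen, Dirks, Mustață & Olano, 2024).

**Lemma 1** *Fix a weighted chart at $w^0$. Let $f_0,\dots,f_k$ be complex polynomials in $w$, not all zero, such that $v(f_i)\ge\ell>0$ for all $i$ and $df_0(w^0)=0$. Put $F=f_0+z_1f_1+\dots+z_kf_k$. Then*

$$|u|/\ell\ \ge\ \tilde\alpha(F),$$

*where the minimal exponent is taken at $(w,z)=(w^0,0)$.*

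**Proof:** Replace the map $w=w(y)$ by a Taylor polynomial of high degree. The inequalities $v(f_i)\ge\ell$ persist, and $F$ becomes a polynomial in $(y,z)$ with the same minimal exponent. It vanishes to order at least two at the origin. Give each $z_i$ weight $\epsilon$. Then (E4) yields $\tilde\alpha(F)\le(|u|+k\epsilon)/\ell$, and we let $\epsilon\to0$. (End of Proof)

**Example 2** *Let $H=(w_1w_2+w_3w_4)^2$, the term at which the algorithm of Yamazaki et al. (2010) stops. The quadratic form has minimal exponent $2$. Thus every chart at the origin gives at least $1$, although the local coefficient is $1/2$. A chart at a nearby smooth zero does give $1/2$. To prove that the method fails for a model, we must therefore examine all true parameters.*

## 4 Application to Neural Networks and Mixture Models

### 4.1 Three-Layer Neural Networks

The input $x\in R^M$ has a compactly supported density $q(x)$. The output in $R^N$ is

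$$f(x,w)=\sum_{j=1}^K a_j\tanh(b_j\cdot x),\qquad a_j\in R^N,\ b_j\in R^M,$$

plus standard Gaussian noise. The true function $f^*$ has the same form with $K_0\ge0$ units $(a_k^*,b_k^*)$, where $a_k^*\ne0$, $b_k^*\ne0$, and $b_k^*\ne\pm b_l^*$ for $k\ne l$. We put $r=K-K_0\ge1$. The set $W$ is a cube $[-B,B]^d$, with $B$ larger than the absolute values of all true weights. Then

$$H(w)=\frac12\int\|f(x,w)-f^*(x)\|^2q(x)\,dx .$$

For complex vectors, the dot denotes the bilinear product.

### 4.2 Kullback Divergence of the Network

For an odd polynomial map $P:C^M\to C^N$, define

$$f_P(w)=\sum_{j=1}^K a_j\cdot P(b_j)-\sum_{k=1}^{K_0}a_k^*\cdot P(b_k^*).$$

The reduction of $H$ to these polynomials is standard. We need it in the following form.

**Lemma 2** *In every weighted chart, $v(H)=2\min_P v(f_P)$.*

**Proof:** Expand $f-f^*=\sum_\gamma c_\gamma(x)y^\gamma$, where each $c_\gamma$ is analytic on $R^M$. Let $\ell$ be the least weight $\langle u,\gamma\rangle$ with $c_\gamma\not\equiv0$. Then $H$ has no term of weight below $2\ell$, and its part of weight $2\ell$ is

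$$\frac12\int\Big\|\sum_{\langle u,\gamma\rangle=\ell}c_\gamma(x)y^\gamma\Big\|^2q(x)\,dx\not\equiv0 .$$

Thus $v(H)=2\ell$.

The coefficient of $x^\alpha$ in $f-f^*$ vanishes for even $|\alpha|$. For odd $|\alpha|$, it is a nonzero multiple of $\sum_ja_jb_j^\alpha-\sum_ka_k^*(b_k^*)^\alpha$. Hence $c_\gamma\not\equiv0$ if and only if $y^\gamma$ occurs in some $f_P$. (End of Proof)

Fix a weighted chart at $w^0=(a_j^0,b_j^0)_j$. Using the symmetries $(a_j,b_j)\mapsto(-a_j,-b_j)$, we arrange that any two of the vectors $b_j^0,b_k^*$ that agree up to sign are equal. We call their distinct values *sites*. For a site $c$, let $J_c=\{j:b_j^0=c\}$, and write $\beta_j=b_j-c$ for $j\in J_c$. If $c=b_k^*$, we call $c$ a *true site* and put $a_c^*=a_k^*$. Otherwise we put $a_c^*=0$.

**Lemma 3** *Let $c$ be a site and $P_c:C^M\to C^N$ a polynomial map, assumed odd if $c=0$. Then*

$$v\Big(\sum_{j\in J_c}a_j\cdot P_c(\beta_j)-a_c^*\cdot P_c(0)\Big)\ge\frac{v(H)}2 . \tag{5}$$

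*In particular, $\sum_{j\in J_c}a_j^0=a_c^*$ at every true site.*

**Proof:** Fix an integer $D$. By Hermite interpolation, some polynomial map agrees to order $D$ with $P_c(b-c)$ at $c$, with $-P_c(-b-c)$ at $-c$, and with zero at the other sites and their negatives. Its odd part $P$ has the same properties. The function in (5) differs from $f_P$ by a function vanishing to order $D$ at $w^0$, whose weight is at least $D\min_iu_i$. For large $D$, Lemma 2 gives (5). The last assertion follows by taking $P_c$ constant, since a function of positive weight vanishes at $w^0$. (End of Proof)

### 4.3 Analysis of the Newton Coefficient

Our main theorem is the following.

**Theorem 1** *Consider the network of Section 4.1, and let $\bar\lambda$ be given by (1).*

*(a) In all cases, $\bar\lambda-MN/3\le\lambda_{\rm New}\le\bar\lambda$.*

*(b) If $M\ge3N$ or $r\ge4M^2N$, then $\lambda_{\rm New}=\bar\lambda$.*

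*(c) If $N=1$, then $\lambda_{\rm New}=\bar\lambda$, except when $M=1$, $K_0\ge1$ and $r\le3$. In that case $\lambda_{\rm New}=K_0+r/4$.*

The lower bounds rest on the next proposition, which is proved in Appendix B. For $M<3N$, put

$$\theta=\begin{cases}1&\text{if }(M,N)=(2,1),\\[2pt] \dfrac M3+\dfrac1{6M}&\text{otherwise.}\end{cases} \tag{6}$$

Note that $M/3<\theta\le\min\{N,M/2\}$.

**Proposition 1** *Every weighted chart at every true parameter in $R^d$ satisfies*

$$\frac{2|u|}{v(H)}\ \ge\ K_0(M+N)+\begin{cases}Nr&\text{if }M\ge3N,\\ \min\{M(r+2N)/3,\ \theta r\}&\text{if }M<3N.\end{cases} \tag{7}$$

**Proof of Theorem 1:** For the upper bounds, Lemma 2 shows that it suffices to construct charts with $v(f_P)\ge1$ for all odd $P$. Let the first $K_0$ units of $w^0$ equal the true units, and give their deviations weight $1$. They contribute $K_0(M+N)$ to $|u|$. Coordinates not mentioned below have weight zero. There are three choices for the redundant units.

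1. Take $a_j^0=0$ and give the entries of $a_j$ weight $1$. This contributes $Nr$.

2. Take $b_j^0=0$. If $r\ge N$, choose $N$ redundant units with linearly independent $a_j^0$. Replace their $b_j$ by the entries of the matrix $Y=\sum_{j>K_0}a_jb_j^T$. Give these entries weight $1$ and the other redundant $b_j$ weight $1/3$. Every redundant $b_j$ then has weight at least $1/3$. The linear part of $P$ produces a combination of the entries of $Y$, and its other terms have degree at least three. The contribution is $MN+M(r-N)/3=M(r+2N)/3$. If $r<N$, giving every redundant $b_j$ weight $1$ contributes the smaller amount $Mr$.

3. Suppose $M=N=1$ and $K_0\ge1$. Take $a_j^0=0$ and $b_j^0=b_1^*$. Replace $a_1,b_1$ by $\sum a_j-a_1^*$ and $\sum a_j(b_j-b_1^*)$, where the sums run over unit $1$ and the redundant units. Give these two coordinates weight $1$ and each redundant $b_j-b_1^*$ weight $1/2$. Then $v(b_1-b_1^*)\ge1/2$, and expanding $P$ at $b_1^*$ gives $v(f_P)\ge1$. The contribution is $r/2$.

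The first two choices give $\lambda_{\rm New}\le\bar\lambda$. Since $\theta>M/3$, inequality (7) completes (a). It also gives (b), because $r\ge4M^2N$ implies $\theta r\ge M(r+2N)/3$.

Now let $N=1$. Part (b) covers $M\ge3$, and also $M=1$ with $r\ge4$. For $M=2$, (7) gives $\bar\lambda$ because $\theta=1$. For $M=1$ and $r\le3$, (7) gives $K_0+r/4$, which the third choice attains if $K_0\ge1$.

It remains to treat $M=N=1$, $K_0=0$, $K\le3$. For this target and every $K$, Aoyagi and Watanabe (2005) proved

$$\lambda=\frac{K+i^2+i}{4i+2},\qquad i=\lfloor\sqrt K\rfloor . \tag{8}$$

For $K\le3$ this equals $(K+2)/6=\bar\lambda$, and (4) finishes the proof. (End of Proof)

**Corollary 1**

*(a) If $M=N=1$ and $K_0=0$, then $\lambda_{\rm New}=(K+2)/6$ for all $K$. It equals $\lambda$ if and only if $K\le4$.*

*(b) For fixed $M,N,K_0$, there is a constant $C>0$ such that $\lambda_{\rm New}/\lambda\ge Cr^{1/(M+1)}$. For large $r$, the divergence is degenerate in every coordinate system at the true parameter whose redundant weights are all zero.*

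**Proof:** For $i\ge2$, the value (8) is smaller than $(K+2)/6$ exactly when $K>(3i+2)/2$. This holds for all $K\ge5$, and equality holds at $K=4$. This proves (a).

For (b), we use a crude form of the upper bounds of Watanabe (2001b, 2026). Fix a positive integer $D$. Keep the first $K_0$ units within $\delta$ of the true ones. For the redundant units, put $b_j=\delta^{1/D}t_j$ with $t_j\in[-1,1]^M$, and require

$$\Big\|\sum_{j>K_0}a_jt_j^\alpha\Big\|\le\delta\qquad(|\alpha|<D).$$

For fixed $t$, these inequalities involve at most $ND^M$ linear forms in $a$, with bounded coefficients. By the pigeonhole principle, they hold on a set of volume at least a constant times $\delta^{ND^M}$, within any fixed neighborhood of $a=0$. On the resulting set $H=O(\delta^2)$. By (2),

$$2\lambda\le K_0(M+N)+Mr/D+ND^M ,$$

and the same bound holds for the local coefficient at the stated point. Taking $D=\lceil r^{1/(M+1)}\rceil$ makes the right side $O(r^{M/(M+1)})$. On the other hand, (7) gives $\lambda_{\rm New}\ge r/6$. This proves the estimate of the ratio. Non-degenerate coordinates at the stated point would make its local coefficient at least $\lambda_{\rm New}$, which is impossible for large $r$. (End of Proof)

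### 4.4 Mixtures of Binomial Distributions

For comparison, consider the mixture

$$p(k|w)=\binom Tk\sum_{j=1}^Ka_jp_j^k(1-p_j)^{T-k},$$

where $a$ lies in the simplex and $0\le p_j\le1/2$. The true distribution has $K_0$ components, with $a_i^*>0$ and $0<p_1^*<\dots<p_{K_0}^*<1/2$. Assume $T\ge2K_0$, and put $r=K-K_0$.

**Theorem 2** *For every $r\ge0$, $\ \lambda_{\rm New}=\lambda=K_0-\frac12+\frac r4$.*

For $r=1$ this is the value found by Yamazaki et al. (2010). We do not claim the value of $\lambda$ as new: Sato and Watanabe (2019) obtained it for Poisson mixtures from the same moment polynomials. The positivity argument below is classical in the method of moments (Lindsay, 1989).

**Proof:** Let $m_k=\sum_ja_jp_j^k-\sum_ia_i^*(p_i^*)^k$. Near the true parameters, $H\asymp\sum_{k=1}^Tm_k^2$ (Yamazaki et al., 2010, Theorem 1). Put $\omega(p)=\prod_i(p-p_i^*)$. Then $\sum_ja_j\omega(p_j)^2$ is a linear combination of $m_1,\dots,m_{2K_0}$, and its terms are nonnegative on $W$.

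At a true parameter, every component of positive weight therefore lies at some $p_i^*$, and the total weight there is $a_i^*$. Select one such component for each $i$. The Jacobian of $(m_0,\dots,m_{2K_0-1})$ with respect to the selected parameters is a nonzero multiple of a confluent Vandermonde determinant. Hence $m_1,\dots,m_{2K_0-1}$ and the parameters of the $r$ unselected components are local coordinates on $\{m_0=0\}$.

On $W$, the inequality $H\le\varepsilon$ forces each $m_k$ and each $a_j\omega(p_j)^2$ to be $O(\varepsilon^{1/2})$. The latter condition confines $(a_j,p_j)$ to an area $O(\varepsilon^{1/4})$. By compactness and (2), $\lambda\ge(2K_0-1)/2+r/4$.

Conversely, take a true parameter at which the unselected components all lie at $p_1^*$ and have positive weights. Give $m_1,\dots,m_{2K_0-1}$ weight $1$, the unselected $p_j-p_1^*$ weight $1/2$, and the remaining coordinates weight zero. When the coordinates of positive weight vanish, the selected components lie exactly at the $p_i^*$, by local uniqueness. Thus $v(\omega(p_j))\ge1/2$ for all $j$. Dividing $p^k$ by $\omega^2$ gives $v(m_k)\ge1$ for all $k$, so $v(H)\ge2$. Therefore $\lambda_{\rm New}\le(2K_0-1)/2+r/4$, and (4) completes the proof. (End of Proof)

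## 5 Discussion and Conclusions

First, the two theorems show when blow-ups must be added to the Newton diagram method. Yamazaki et al. (2010) suggested this combination for mixtures with several redundant components. For those models a single chart already attains $\lambda$, because nonnegative mixing weights prevent cancellation in the second moment. In a network the output weights have both signs, and many moments can cancel at once. The cancellations used in Corollary 1 are linear conditions on $a$ whose coefficients depend on the direction of $b$. A blow-up turns that direction into a coordinate. Theorem 1 shows that no invertible analytic substitution achieves the same effect.

Second, the loss can be severe. If $M\ge3N$ and $K_0=0$, then $\lambda_{\rm New}=KN/2$ at every width. This is the coefficient of the regular model obtained by freezing the input weights at random values. The Newton diagram thus detects none of the gain from learning those weights, which Watanabe (2026) showed to be large for wide networks.

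Finally, Proposition 1 and the three charts use only that the activation is odd and real analytic, with all odd Taylor coefficients nonzero. The exact value of $\lambda_{\rm New}$ remains open when $N\ge2$, $M<3N$ and $r<4M^2N$, where Theorem 1(a) determines it within $MN/3$. We have not treated biases or deeper networks.

## A Formal Definitions and Quoted Results

All varieties in the appendices are complex. A *general* form is one in a suitable nonempty Zariski open set.

**Definition 2 (Log canonical threshold)** *For a tuple $g$ of holomorphic functions, $\mathrm{lct}_p(g)$ is the supremum of the $\tau$ such that $\|g\|^{-2\tau}$ is integrable near $p$. It is $\infty$ if $g(p)\ne0$.*

We use the following facts (Demailly & Kollár, 2001, Section 2).

**(L1)** For tuples in disjoint variables, the threshold of the combined tuple is the sum of the thresholds. Restriction to a submanifold through $p$ does not increase the threshold.

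**(L2)** (Ohsawa–Takegoshi) Let $g(\beta,t)$ be a tuple of holomorphic functions on a polydisc centered at the origin. Suppose $h(\beta)$ is holomorphic and $|h|^2\|g(\beta,0)\|^{-2\tau}$ is integrable on the slice $t=0$. Then $h$ has a holomorphic extension such that $|h(\beta,t)|^2\|g(\beta,t)\|^{-2\tau}$ is integrable on the polydisc.

Let $R$ be a tuple of $N$ general forms of degree $e$ on $C^M$. By Bertini's theorem, $R$ is a submersion at each of its zeros other than the origin. Polar coordinates then give the following.

**(L3)** $\mathrm{lct}_0(R)=\min\{N,M/e\}$. Moreover, $\|\beta\|^2\|R(\beta)\|^{-2\tau}$ is locally integrable for $\tau<\min\{N,(M+1)/e\}$.

**Definition 3 (Minimal exponent)** *Let $F\not\equiv0$ be regular near $p$ with $F(p)=0$, and let $b(s)$ be its local Bernstein–Sato polynomial. Then $\tilde\alpha_p(F)$ is the negative of the largest root of $b(s)/(s+1)$, or $\infty$ if there is no root.*

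**(E1)** The minimal exponent is unchanged by local changes of coordinates and by adding unused variables. For functions of disjoint variables, $\tilde\alpha(F+G)=\tilde\alpha(F)+\tilde\alpha(G)$ (Saito, 1994). In particular, a non-degenerate quadratic form in $k$ variables has minimal exponent $k/2$.

**(E2)** The minimal exponent is lower semicontinuous in algebraic families (Mustață & Popa, 2020, Theorem E). By rescaling the variables, it follows that $\tilde\alpha_0(F)\ge\tilde\alpha_0(F^{\rm in})$, where $F^{\rm in}$ is the part of lowest weight for any positive rational weights.

**(E3)** If $g_1,\dots,g_k$ are nonzero polynomials vanishing at $p$, then $\tilde\alpha_{(p,a^0)}(\sum_ia_ig_i)\ge\mathrm{lct}_p(g)$ for every $a^0\in C^k$. This is Corollary 1.2 of Mustață (2022), applied to a small Zariski neighborhood of $p$.

**(E4)** If a nonzero polynomial $F$ vanishes to order at least two at the origin, then $\tilde\alpha_0(F)\le|u|/v(F)$ for all positive weights $u$ (Chen, Dirks & Mustață, 2024, Section 2).

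## B Proof of Proposition 1

We attach a test function to each site and add the minimal exponents. At nonzero sites we can use quadratic maps. At the site $0$ only odd maps are allowed, so we use a cubic map plus a variable linear map. Two lemmas handle this last case. In both, $R:C^M\to C^N$ is a tuple of general cubic forms.

**Lemma 4** *Suppose $M<3N$. For every nonzero linear map $L:C^M\to C^N$ and every $b\in C^M$, we have $\mathrm{lct}_b(R+L)\ge\theta$.*

**Proof:** We may assume that $b$ is a zero of $R+L$.

First let $(M,N)=(2,1)$. After a linear change, $R=b_1^3+b_2^3$. If $b$ is a singular zero, then $b\ne0$ because $L\ne0$, and Euler's identity gives $R(b)=0$. Hence $b_1b_2\ne0$, and the Hessian $\mathrm{diag}(6b_1,6b_2)$ is invertible. Every zero is thus a smooth point or a node, and its threshold is $1$.

In the other cases, write

$$g(\beta)=(R+L)(b+\beta)=R(\beta)+g_2(\beta)+g_1(\beta),$$

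with $g_i$ homogeneous of degree $i$. If $b=0$, then $g_1=L\ne0$. If $b\ne0$, then $g_2=\sum_ib_i\partial_iR\ne0$, since the partial derivatives of a general cubic form are linearly independent. So some component of $g$ has order one or two at the origin. We claim that the two functions

$$\|\beta\|^{2}\|g\|^{-2\tau}\quad\Big(0<\tau<\frac{M+1}3\Big),\qquad \|\beta\|^{-2\kappa(M-1)}\|g\|^{-\kappa}\quad(0<\kappa<1) \tag{9}$$

are integrable near the origin.

For the first, put $g^t=R+tg_2+t^2g_1$, so that $g^t(\beta)=t^3g(\beta/t)$ for $t\neq0$. Since $(M+1)/3\le N$, (L3) and (L2) extend each $\beta_i$ to a holomorphic function $h_i(\beta,t)$ with $|h_i|^2\|g^t\|^{-2\tau}$ integrable. By Fubini's theorem, there are arbitrarily small $t\ne0$ for which all these functions are integrable in $\beta$. For small $t$, the map $h(\cdot,t)$ has an invertible derivative at $\beta=0$. Hence $\|\beta\|\le C\|h(\beta,t)\|$ near $\beta=0$, whether or not $h(0,t)$ vanishes. Rescaling $\beta$ proves the first claim.

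For the second, apply the Weierstrass preparation theorem after a linear change. A component of $g$ becomes a unit times a monic polynomial in $\beta_M$ of degree at most two. The integral of $\|g\|^{-\kappa}$ over a small disc in $\beta_M$ is therefore bounded uniformly in the other variables. Also $\|\beta\|^{-2\kappa(M-1)}\le|\beta_1\cdots\beta_{M-1}|^{-2\kappa}$, which is integrable in those variables.

Apply Hölder's inequality to the product of the two functions in (9), raised to the powers $\eta$ and $1-\eta$, where

$$\eta=\frac{\kappa(M-1)}{1+\kappa(M-1)}.$$

The powers of $\|\beta\|$ cancel, and we obtain $\mathrm{lct}_0(g)\ge\eta\tau+(1-\eta)\kappa/2$. Letting $\tau\to(M+1)/3$ and $\kappa\to1$ gives

$$\mathrm{lct}_0(g)\ge\frac{M^2-1}{3M}+\frac1{2M}=\frac M3+\frac1{6M}.$$

(End of Proof)

For $s\ge1$, consider the tuple

$$G_s(L,b_1,\dots,b_s)=\big(R(b_j)+Lb_j\big)_{j=1}^s$$

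on $C^{NM}\times C^{sM}$, where the entries of $L$ are now variables. Put $\rho_s=\mathrm{lct}_0(G_s)$ and $\rho_0=0$.

**Lemma 5** *If $M\ge3N$, then $\rho_s\ge Ns$. If $M<3N$, then*

$$\rho_s\ge\min\{M(s+2N)/3,\ \theta s\}. \tag{10}$$

**Proof:** The first assertion follows from (L1) and (L3) by restricting to $L=0$.

We prove (10) by induction on $s$, the case $s=0$ being trivial. Consider a zero of $G_s$ other than the origin. If $L\ne0$ there, restrict to that value of $L$. By (L1) and Lemma 4, the threshold is at least $\theta s$.

If $L=0$ there, let $k\ge1$ be the number of nonzero $b_j$. The map $R$ is a submersion at each of them. Hence the corresponding $kN$ components of $G_s$, together with $L$ and the remaining $b_j$, form part of a coordinate system. The threshold is therefore $kN+\rho_{s-k}$. By induction and $N\ge\theta>M/3$, this is at least the right side of (10).

Now let $\tau>0$ be smaller than the right side of (10). We have shown that $\|G_s\|^{-2\tau}$ is locally integrable away from the origin. It is thus integrable on the compact shell

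$$\tfrac12\le\max\{\|L\|^{1/2},\|b_1\|,\dots,\|b_s\|\}\le1 .$$

The scaling $(L,b)\mapsto(L/4,b/2)$ multiplies $G_s$ by $1/8$ and volume by $2^{-2M(s+2N)}$. The integrals over successive shells form a geometric series with ratio $2^{6\tau-2M(s+2N)}<1$. Hence $\rho_s\ge\tau$. (End of Proof)

**Proof of Proposition 1:** Fix a weighted chart, and put $\ell=v(H)/2$ and $\mu=\min\{N,M/2\}$. Let $Q:C^M\to C^N$ be a tuple of general quadratic forms. For each site $c$ we define a polynomial $F_c$ in the parameters of the units in $J_c$ and in auxiliary variables belonging to that site. Minimal exponents are taken at $w^0$, with the auxiliary variables equal to zero.

*Case 1: $c=0$.* Put

$$F_0=\sum_{j\in J_0}a_j\cdot\big(R(b_j)+Lb_j\big),$$

with the entries of $L$ as auxiliary variables. By (E3),

$$\tilde\alpha(F_0)\ge\rho_{|J_0|}. \tag{11}$$

*Case 2: $c\ne0$ is not a true site.* Put $F_c=\sum_{j\in J_c}a_j\cdot Q(\beta_j)$. By (E3), (L1) and (L3),

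$$\tilde\alpha(F_c)\ge|J_c|\,\mu. \tag{12}$$

*Case 3: $c$ is a true site.* By Lemma 3, $\sum_{j\in J_c}a_j^0=a_c^*\ne0$. Label the units of $J_c$ as $0,1,\dots,k$ so that $a_0^0\ne0$. Divide $\{1,\dots,k\}$ into $J'=\{j:a_j^0\ne0\}$ and $J''=\{j:a_j^0=0\}$. Choose $e\in R^N$ such that $e\cdot a_c^*\ne0$ and $\epsilon_j:=e\cdot a_j^0\ne0$ for all $j\in J'\cup\{0\}$. Put

$$X=\sum_{j=0}^ka_j-a_c^*,\qquad Y=\sum_{j=0}^k(e\cdot a_j)\beta_j,\qquad F_c=z\cdot X+\zeta\cdot Y+\sum_{j=0}^ka_j\cdot Q(\beta_j),$$

with auxiliary variables $z\in C^N$ and $\zeta\in C^M$. We can use $X,Y$ as coordinates in place of $a_0,\beta_0$, because

$$a_0=a_c^*+X-\sum_{j\ge1}a_j,\qquad \beta_0=\frac{Y-\sum_{j\ge1}(e\cdot a_j)\beta_j}{e\cdot a_0}.$$

To apply (E2), assign the following weights, which are unrelated to those of the chart:

- $1/4$ to $z,\zeta$, and $3/4$ to $X,Y$;
- $1/2$ to $\beta_j$, and $1$ to $a_j-a_j^0$, for $j\in J'$;
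- $1/3$ to both $a_j$ and $\beta_j$, for $j\in J''$.

Up to terms of weight greater than $1/2$, we have $\beta_0=-\sum_{j\in J'}\epsilon_j\beta_j/\epsilon_0$. The lowest part of $F_c$ therefore has weight $1$ and equals

$$z\cdot X+\zeta\cdot Y+\Theta+\sum_{j\in J''}a_j\cdot Q(\beta_j), \tag{13}$$

where

$$\Theta=\sum_{j\in J'}a_j^0\cdot Q(\beta_j)+a_0^0\cdot Q\Big(\sum_{j\in J'}\frac{\epsilon_j}{\epsilon_0}\beta_j\Big).$$

The quadratic form $\Theta$ in $M|J'|$ variables is non-degenerate for general $Q$. It suffices to check this for one choice, and we take $Q(\beta)=(\beta\cdot\beta)e$. The matrix of $\Theta$ is then $A\otimes I_M$, where $A_{ij}=\epsilon_i\delta_{ij}+\epsilon_i\epsilon_j/\epsilon_0$, and

$$\det A=\Big(1+\sum_{j\in J'}\frac{\epsilon_j}{\epsilon_0}\Big)\prod_{j\in J'}\epsilon_j=\frac{e\cdot a_c^*}{\epsilon_0}\prod_{j\in J'}\epsilon_j\ne0 .$$

The summands of (13) involve disjoint variables. By (E1)–(E3) and (L3),

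$$\tilde\alpha(F_c)\ge N+M+|J'|\frac M2+|J''|\mu\ \ge\ M+N+(|J_c|-1)\mu. \tag{14}$$

*Summation over the sites.* Let $F=\sum_cF_c$. This polynomial is affine in the auxiliary variables. By Lemma 3, all of its coefficients as such have weight at least $\ell$ in the given chart. Its part without auxiliary variables vanishes to order at least two at $w^0$. Lemma 1 therefore applies.

Let $s=|J_0|$, with $s=0$ if $0$ is not a site. Each of the $K_0$ true sites contains a unit, so $s\le r$. Different sites involve disjoint variables. Thus (E1), (11), (12) and (14) give

$$\frac{2|u|}{v(H)}\ \ge\ \sum_c\tilde\alpha(F_c)\ \ge\ K_0(M+N)+(r-s)\mu+\rho_s .$$

If $M\ge3N$, then $\mu=N$ and $\rho_s\ge Ns$, which gives the first line of (7). If $M<3N$, then $\mu\ge\theta>M/3$, and Lemma 5 gives

$$(r-s)\mu+\rho_s\ge\min\{M(r+2N)/3,\ \theta r\}.$$

This is the second line of (7). (End of Proof)
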